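# Polytopes with a Prescribed Output Distribution: A Converse of Brunn's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which densities arise when an affine map lowers by $n$ the dimension of a uniform distribution on a convex polytope. Such a density is piecewise polynomial of degree at most $n$, and its $n$-th root is concave on its support. For a scalar output, we prove that these two conditions are sufficient. For any number of outputs, we realize exactly, with the same $n$, every polynomial density of degree at most $n$ that is positive on a polytope and whose $n$-th root has a negative definite Hessian there. With two outputs, concavity alone is not sufficient. As consequences, we characterize the scalar output distributions of convex Leaky ReLU networks with uniform input on a simplex, and we express every strictly Lorentzian polynomial as the volume of a polytope $\{z \mid Az\le Bx\}$.

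**Keywords:** output distribution, volumes of polytopes, Brunn's theorem, convex neural network

**MSC codes:** 52A38, 52A39, 52B11, 60E05, 68T07

## 1 Introduction

This paper concerns the design of piecewise linear models whose output has a given distribution. Abbas-Turki et al. (2023) treat the direct problem. They express the output distribution of a Leaky ReLU network with uniform input through the volumes of polytopes cut by a moving hyperplane. Each volume is a polynomial between consecutive "levels", which are the heights of the vertices. Kofnov et al. (2025) allow piecewise polynomial input densities. In the inverse direction, Perekrestenko et al. (2020) generate histograms by piecewise linear maps. We study the inverse problem for the building block of the direct computation, the affine image of the uniform distribution on one convex polytope.

If the map lowers the dimension by $n$, the output density is proportional to the volume of an $n$-dimensional fibre. It is piecewise polynomial of degree at most $n$ (cf. Henk and Linke (2014)), and its $n$-th root is concave by Brunn's theorem. For general convex bodies the converse of Brunn's theorem is immediate, since the fibres can be taken to be balls. For polytopes, homothetic fibres only give $n$-th powers of piecewise affine functions.

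Earlier results cover special families. Kohn et al. (2020) study the moments of these densities for a fixed combinatorial type. Shapiro (2026) considers projections to a line with prescribed levels, settles the case of polygons, and realizes the homothetic family in higher dimensions. Shephard (1960) realizes log-concave sequences as mixed volumes of two simplices, which corresponds to polytopes with two levels. With several outputs, the analogue of two levels is the realization problem for volume polynomials of Minkowski sums, surveyed in Huh (2026). That problem has obstructions beyond concavity, already for quadratic forms in four variables.

We show that additional levels, invisible in the density, remove such obstructions. For one output, the degree bound and Brunn's concavity are the only restrictions. For several outputs, the same holds for positive polynomials and a class of $C^2$ splines, provided that the Hessian of the $n$-th root is negative definite. The realizations are exact and use no extra dimension. We know of no earlier result of either kind for general $n$.

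For one output, we join Shephard's simplices into a convex chain. For several outputs, we first construct an approximate polytope whose error is a combination of lattice translates of finitely many splines. We then cancel this error exactly by cutting one corner of the fibres. The approximation uses the decomposition of a field of quadratic forms into squares due to Nash (1954). The cut uses a coconvex version of the chain, in the sense of Khovanskii and Timorin (2014).

Section 2 states Theorems 2.1 and 2.2 and derives their consequences. Section 3 treats one output, and Section 4 treats several. Section 5 gives an explicit example and a counterexample. Appendix A collects the auxiliary facts.

## 2 Realizable output distributions

Polytopes are convex, $V_n$ is the $n$-dimensional volume, and piecewise affine functions are continuous. On a bounded set, "piecewise" refers to finitely many polyhedral pieces.

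**Definition 2.1** Let $Y\subset\mathbb R^k$ be a $k$-polytope. A function $f$ on $Y$ is *$n$-realizable* if there is a $(k+n)$-polytope $P\subset \mathbb R^k\times\mathbb R^n$ with projection $Y$ such that
$$f(y)=f_P(y):=V_n(\{z\mid (y,z)\in P\}),\qquad y\in Y. \tag{2.1}$$

For a probability density $f$, this means that $f$ is the density of the first $k$ coordinates of a uniform point of $P$.

**Theorem 2.1** *Let $n\ge1$, and let $f\ge0$ be a nonzero function on an interval $[y_-,y_+]$, with $y_-<y_+$. Then $f$ is $n$-realizable if and only if it is continuous, it is piecewise polynomial of degree at most $n$, and $f^{1/n}$ is concave.*

**Proof.** Necessity is Property A.1 (i, ii). Sufficiency is Theorem 3.1 (i). □

**Assumption 2.1** We have $n\ge2$ and $f=f_0+f_1$, where:

(i) $f_0$ is a polynomial on $\mathbb R^k$ of degree at most $n$;

(ii) $f_1$, which may be zero, is a compactly supported $C^2$ function on $\mathbb R^k$, locally polynomial of degree at most $n$ off finitely many rational hyperplanes;

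(iii) at every point of the $k$-polytope $Y$, the function $f$ is positive and the Hessian of $f^{1/n}$ is negative definite.

**Theorem 2.2** *Under Assumption 2.1, the restriction of $f$ to $Y$ is $n$-realizable.*

**Proof.** This is Lemma 4.1 for $n=2$ and Theorem 4.1 for $n\ge3$. □

**Remark 2.1** Theorem 2.2 gives a sufficient condition only. It does not cover densities with zeros or general piecewise polynomials. Section 5.2 shows that its conclusion can fail when the Hessian degenerates at a single point.

The first consequence concerns networks that compute convex functions, such as those of Amos et al. (2017). The activation $a$ is a Leaky ReLU with two distinct positive slopes.

**Corollary 2.1** *Let $\mathbf F$ be the cumulative distribution function of a law with support $[y_-,y_+]$, where $y_-<y_+$. The following are equivalent.*

(i) *It is the law of $G(Z)$ for a convex Leaky ReLU network $G$, with $Z$ uniform on some $d$-polytope.*

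(ii) *The same holds with $Z$ uniform on a $d$-simplex.*

(iii) *On $[y_-,y_+]$, the function $\mathbf F$ is continuous and piecewise polynomial of degree at most $d$, and $\mathbf F^{1/d}$ is concave.*

**Proof.** Clearly (ii) implies (i). If (i) holds on the domain $D_0$, then $\mathbf F$ is proportional to $f_P$ for $P=\{(y,z)\mid z\in D_0,\ G(z)\le y\le y_+\}$. This gives (iii).

Given (iii), apply the construction of Theorem 3.1 (i) to $\mathbf F$ with $n=d$. Since $\mathbf F$ is nondecreasing, Equation (3.4) shows that the fibres $K(y)$ increase with $y$. The last one is a simplex of volume one. On it, $G(z):=\min\{y\mid z\in K(y)\}$ is a maximum of finitely many affine functions, and $\{G\le y\}=K(y)$. Such a maximum is a network, because $v$ and $|v|$ are multiples of $a(v)-a(-v)$ and $a(v)+a(-v)$. □

**Corollary 2.2** *Let $F$ be a homogeneous polynomial of degree $n\ge2$ in $k+1\geq 2$ variables. Suppose that, on $\mathbb R_+^{k+1}\setminus\{0\}$, it is positive and its Hessian has one positive and $k$ negative eigenvalues. Then there are real matrices $A,B$ such that*
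$$F(x)=V_n(\{z\in\mathbb R^n\mid Az\le Bx\}),\qquad x\in\mathbb R^{k+1}_+. \tag{2.2}$$
*This applies to every strictly Lorentzian polynomial in the sense of Brändén and Huh (2020).*

**Proof.** Let $H$ be the Hessian of $F$ at $x$. By Euler's identity, the Hessian of $F^{1/n}$ is a positive multiple of $H-Hxx^TH/(x^THx)$. This matrix is negative semidefinite with kernel $\mathbb Rx$. So Theorem 2.2 applies on the simplex $\sum x_i=1$. Homogenizing the inequalities of the resulting polytope gives (2.2).

A strictly Lorentzian polynomial has positive coefficients, and it has the required signature on the open orthant (Brändén and Huh (2020), Theorem 2.16). Being strictly Lorentzian is an open condition. A linear change of variables close to the identity therefore extends the signature to the closed orthant without the origin. □

**Remark 2.2** Corollary 2.2 is false if the polytopes in (2.2) are required to be Minkowski combinations $\sum x_iK_i$ of convex bodies. Strictly Lorentzian forms near $\sum_{i<j\le4}x_ix_j$ are counterexamples (Shephard (1960); cf. Example 2.4 in Huh (2026)).

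## 3 Sections of polytopes

Section 3.1 chooses the levels. Section 3.2 places a simplex at each level and proves that the resulting set is convex. We treat two cases together, because the second is needed in Section 4.

**Assumption 3.1** The function $f$ is continuous and piecewise polynomial of degree at most $n$ on $[y_-,y_+]$. In the *concave case*, $f\ge0$ is nonzero and $f^{1/n}$ is concave. In the *convex case*, $f>0$ and $f^{1/n}$ is convex.

### 3.1 Choice of the levels

**Notation 3.1** If $f$ is polynomial between $y$ and $y'$, its Bernstein coefficients *read from $y$* are defined by
$$f((1-s)y+sy')=\sum_{i=0}^n\binom ni b_i\,s^i(1-s)^{n-i}. \tag{3.1}$$
Reading from $y'$ reverses the sequence. We have $b_0=f(y)$ and $b_1=f(y)+(y'-y)f'(y)/n$, with the derivative taken on the side of $y'$.

**Lemma 3.1** *There are finite partitions of $[y_-,y_+]$, of arbitrarily small mesh, such that $f$ is polynomial on each subinterval and the following holds. Read from an endpoint where $f>0$, the coefficients are $b_i=b_0\rho_1\cdots\rho_i$. Here $\rho_1\ge\dots\ge\rho_n\ge0$ in the concave case, and $0<\rho_1\le\dots\le\rho_n$ in the convex case.*

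**Proof.** By compactness (Cousin's lemma), it suffices to treat all sufficiently short intervals with a given endpoint. After a translation and a reflection, consider $[0,\varepsilon]$. The coefficients of $y^j$ on it are $\varepsilon^j\binom ij/\binom nj$.

Suppose that $f(0)>0$, and normalize $f(0)=1$. All $b_i$ are positive for small $\varepsilon$. Let $1+\kappa y$ be the right tangent of $f^{1/n}$. If $f=(1+\kappa y)^n$ on $[0,\varepsilon]$, the sequence is geometric. Otherwise
$$f=(1+\kappa y)^n-cy^\mu+O(y^{\mu+1}),\qquad 2\le\mu\le n,$$
with $c>0$ in the concave case and $c<0$ in the convex case. For $i<\mu$ we have $b_i=(1+\kappa\varepsilon)^i$. Hence $b_i^2-b_{i-1}b_{i+1}$ vanishes when $i+1<\mu$. When $i+1\ge\mu$, it equals
$$c\,\varepsilon^\mu\binom{i-1}{\mu-2}\Big/\binom n\mu+O(\varepsilon^{\mu+1}),$$
which has the sign of $c$. The sequence is thus log-concave or log-convex as required, in either reading.

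If $f(0)=0$, then $f=cy^\mu+O(y^{\mu+1})$ with $c>0$ and $\mu\ge1$. Now $b_i=0$ for $i<\mu$, and the other coefficients are proportional to $\binom i\mu(1+O(\varepsilon))$. The claim follows because $\binom i\mu$ is strictly log-concave in $i\ge\mu$. □

### 3.2 Chains of simplices

**Notation 3.2** For $\lambda\in\mathbb R_+^n$, let $\Delta(\lambda):=\operatorname{conv}(0,\lambda_1e_1,\dots,\lambda_ne_n)$. For positive $\lambda$, let $\Delta^+(\lambda):=\{z\in\mathbb R^n_+\mid\sum z_i/\lambda_i\ge1\}$. Write $\mathbf 1:=(1,\dots,1)$.

The first half of the next lemma is due to Shephard (1960).

**Lemma 3.2** *For $0\le s\le1$, the number*
$$\sum_{i=0}^n\rho_1\cdots\rho_i\,\frac{s^i(1-s)^{n-i}}{i!\,(n-i)!} \tag{3.2}$$
*is the volume of $(1-s)\Delta(\mathbf 1)+s\Delta(\rho)$ if $\rho_1\ge\dots\ge\rho_n\ge0$. It is the volume of $\mathbb R^n_+\setminus\big((1-s)\Delta^+(\mathbf 1)+s\Delta^+(\rho)\big)$ if $0<\rho_1\le\dots\le\rho_n$.*

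**Proof.** By continuity, assume $\rho>0$ and $0<s<1$. Split $z\in\mathbb R_+^n$ as $z_i=u_i+\rho_ic_i$, with $u,c\ge0$, by spending a budget $s$ greedily:
$$c_i:=\min\{z_i/\rho_i,\ s-c_1-\dots-c_{i-1}\}.$$
For decreasing $\rho$, this minimizes $\sum u_i$ subject to $\sum c_i\le s$. For increasing $\rho$, it maximizes $\sum u_i$ subject to $\sum c_i\ge s$, whenever that constraint is feasible.

Up to null sets, the region in question therefore has the following parts in both cases. The budget is not exhausted on $s\Delta(\rho)$, which gives the term $i=n$. For $i<n$, there is the part where the budget is exhausted at coordinate $i+1$ and $\sum u_j\le1-s$. It is parameterized by $c_1+\dots+c_i\le s$ and $u_{i+1}+\dots+u_n\le1-s$, with triangular Jacobian of determinant $\rho_1\cdots\rho_i$. This gives the $i$-th term. □

**Definition 3.1** Let $n\ge2$. A *corner function of size $R$* over $Y$ is a convex piecewise affine function $W:Y\times\mathbb R_+^{n-1}\to[0,R]$ that vanishes where $|z|_1\ge R$. We write $IW(y):=\int W(y,z)\,dz$.

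Sums of corner functions are corner functions, and the sizes add.

**Theorem 3.1** (i) *In the concave case, $f$ is $n$-realizable.*

(ii) *In the convex case, if $n\geq 2$ and $|f'|\le f$, then $f=IW$ for a corner function of size $(n!f(y_-))^{1/n}e^{2(y_+-y_-)}$.*

**Proof.** (i) Take as levels the points of a partition from Lemma 3.1 that has an interior point. Concavity makes $f$ positive at all interior points. At one interior level, set every $\lambda_i$ equal to $(n!f)^{1/n}$. Moving outwards from a level $y$ to the next level $y'$, set $\lambda_i(y'):=\rho_i\lambda_i(y)$, with the ratios read from $y$. Then $\prod\lambda_i=n!f$ at every level. Define
$$K((1-s)y+sy'):=(1-s)\Delta(\lambda(y))+s\Delta(\lambda(y')). \tag{3.3}$$
Lemma 3.2 and a diagonal change of coordinates give $V_n(K(\cdot))=f$.

It remains to prove that $P:=\{(y,z)\mid z\in K(y)\}$ is convex. Let $y$ be a level with $f(y)>0$, and let $y'$ be either adjacent level. The numbers $\lambda_i(y')/\lambda_i(y)$ are, in some order, the ratios read from $y$. The largest is $b_1/b_0$. Hence
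$$K(y')\subset\Big(1+(y'-y)\frac{f'(y)}{nf(y)}\Big)K(y), \tag{3.4}$$
with the derivative taken on the side of $y'$.

For $\xi\in\mathbb R^n$, the function $\sigma(y):=\max_{z\in K(y)}\xi\cdot z$ is nonnegative and is affine between levels. At an interior level, (3.4) and the concavity of $f^{1/n}$ give
$$\sigma'(y+)\le\sigma(y)\frac{f'(y+)}{nf(y)}\le\sigma(y)\frac{f'(y-)}{nf(y)}\le\sigma'(y-). \tag{3.5}$$
So $\sigma$ is concave for every $\xi$, and $P$ is convex. Being a finite union of polytopes, it is a polytope.

(ii) Use a partition of mesh at most $1/2$, start from $y_-$, and replace $\Delta$ by $\Delta^+$ in (3.3). The complement of $K(y)$ in the orthant then has volume $f(y)$. Now $b_1/b_0$ is the smallest ratio. For $\xi\ge0$ and $\sigma(y):=\min_{z\in K(y)}\xi\cdot z$, all inequalities in (3.5) are therefore reversed. Thus $\{(y,z)\mid z\in K(y)\}$ is a convex polyhedron. In the last coordinate, it is the epigraph of a corner function $W$ with $IW=f$, of size $\max_{i,y}\lambda_i(y)$.

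For adjacent levels $y$ and $y+\delta$, reading from the right gives $\lambda_i(y)\ge(1-\delta)\lambda_i(y+\delta)\ge e^{-2\delta}\lambda_i(y+\delta)$. This proves the bound on the size. □

**Corollary 3.1** *Let $n\geq 2$. For each compact interval $J$ and each $L\ge1$, there are a quadratic polynomial $Q$ and a number $R$ with the following property. If $\omega$ is $C^1$ and piecewise polynomial of degree at most $n$ on $J$, with $|\omega|,|\omega'|,|\omega''|\le L$, then $Q-\omega=IW$ for a corner function of size $R$.*

**Proof.** Put $L':=L(1+2\max_J|s|)$ and $Q(s):=L+L'^2+Ls^2$. Then $f:=Q-\omega$ satisfies $f\ge L'^2$, $|f'|\le L'$ and $f''\ge1$. Hence $ff''\ge f'^2$, so $f^{1/n}$ is convex and Theorem 3.1 (ii) applies. □

## 4 Fibres of polytopes

Assumption 2.1 holds throughout this section. After the quadratic case, Section 4.1 defines a class of small errors, and Section 4.2 shows that a corner cut can remove them. Section 4.3 constructs a polytope whose error is in this class.

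**Notation 4.1** Let $S$ be the piecewise affine interpolant of $v^2$ at the integers. Let $B_j$ be the Bernoulli polynomials and $\{v\}$ the fractional part. The function
$$\beta(v):=S(v)-v^2-\tfrac16=-B_2(\{v\})$$
has period one and mean zero. It satisfies
$$\beta(2v)=2\beta(v)+2\beta(v+\tfrac12). \tag{4.1}$$

**Lemma 4.1** *If $n=2$, then $f$ is $2$-realizable.*

**Proof.** A compactly supported $C^2$ piecewise quadratic is zero, so $f$ is a polynomial. Let $l_0$ be the tangent affine function of $\sqrt f$ at a point of $Y$. Then $l_0\ge\sqrt f>0$ on $Y$. At that point, $f-l_0^2$ has zero value, zero gradient and a negative definite Hessian. Hence $f=l_0^2-\sum_{i=1}^kl_i^2$ with affine $l_i$. For $h>0$, put
$$G(y,t):=l_0\Big(1+\frac{kh^2}4-h^2\sum_{i=1}^kS\Big(\frac{l_i}{hl_0}+\frac t{l_0}-\frac12\Big)\Big).$$
This function is concave and piecewise affine. On $0\le t\le l_0$, it tends uniformly to $f/l_0>0$ as $h\to0$. Since $\int_0^1S(v+\tau-\frac12)\,d\tau=v^2+\frac14$, we have $\int_0^{l_0}G\,dt=f$. For small $h$, take $P:=\{y\in Y,\ 0\le t\le l_0,\ 0\le z\le G\}$. □

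### 4.1 Negligible errors

From now on, $n\ge3$ and $m:=n-1$. Fix polytopes $Y_1,Y_2$ with $Y\subset\operatorname{int}Y_1$ and $Y_1\subset\operatorname{int}Y_2$. Fix also a closed ball $\mathcal U$ about zero in the space of polynomials of degree at most two. Choose them so that every
$$F:=f+q,\qquad q\in\mathcal U,$$
satisfies Assumption 2.1 (iii) on $Y_2$.

The parameter $h$ is the reciprocal of a large integer. **"Fixed" means independent of $h$ and $q$, and all constants in $O(\cdot)$ are fixed.** We use coordinates $p=(y,t)\in\mathbb R^k\times\mathbb R$ and $w=(x,\tau):=p/h$.

**Definition 4.1** (i) A hyperplane of $\mathbb R^{k+1}$ is *slanted* if it is not parallel to the last axis. A polyhedral complex is slanted if its $k$-cells span slanted hyperplanes.

(ii) A *slanted form* is a linear form $\ell(w)$ with integer coefficients and a nonzero coefficient of $\tau$. For a finite spanning set $\Xi$ of such forms, $\mathcal A(\Xi)$ is the complex cut out by the hyperplanes $\{\ell\in\mathbb Z\}$, $\ell\in\Xi$.

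(iii) A *tent* is a continuous, compactly supported function $\eta\ge0$ on $\mathbb R^{k+1}$ that is locally affine with rational coefficients off finitely many rational slanted hyperplanes. The space $\mathcal E$ is the linear span of the functions $x\mapsto\int\eta(x,\tau)^m\,d\tau$.

(iv) A function on $Y$, depending on $h$ and $q$, is *negligible* if it has the form
$$\sum_{j=1}^N\sum_{\nu\in\mathbb Z^k}c_{j\nu}\,e_j(y/h-\nu), \tag{4.2}$$
with fixed $e_1,\dots,e_N\in\mathcal E$ and $\sup|c_{j\nu}|=O(h^3)$.

(v) A *periodic spline* is a continuous function $E(x,\tau)$, defined for $hx$ in a fixed neighbourhood of $Y$, that has period one in $\tau$ and is polynomial of degree at most $m$ on the cells of a fixed $\mathcal A(\Xi)$. Its *mean* is $\int_0^1E(y/h,\tau)\,d\tau$.

By Property A.2, $\mathcal A(\Xi)$ has a rational, slanted, $\mathbb Z^{k+1}$-periodic triangulation. Conversely, the $k$-cells of such a triangulation lie in the hyperplanes of some $\mathcal A(\Xi')$.

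The hat function $H_v$ of a triangulation is affine on each simplex, equals one at the vertex $v$, and vanishes at the other vertices. On a rational slanted triangulation, finite sums of hats at interior vertices are tents. A product of $m$ numbers is a linear combination of the $m$-th powers of their partial sums, so
$$\int H_{v_1}\cdots H_{v_m}\,d\tau\in\mathcal E. \tag{4.3}$$

**Lemma 4.2** *Suppose that a periodic spline satisfies*
$$E(w)=F(hx)+h^2\sum_{\ell\in\Xi}\gamma_\ell(hx)\,\beta(\ell(w))+O(h^3), \tag{4.4}$$
*where $\Xi$ is a fixed finite set of slanted forms and the $\gamma_\ell$ are uniformly bounded and uniformly Lipschitz. Then its mean differs from $F$ by a negligible function.*

**Proof.** *Step 1: a periodic spline of size $O(h^3)$ has a negligible mean.* Choose a periodic triangulation as above. Expand the spline in products of $m$ hats at vertices of a common simplex. These products restrict to multiples of the Bernstein basis on each simplex. The coefficients are therefore unique, of size $O(h^3)$, and invariant under integer shifts of $\tau$. Integration over one period gives one integral (4.3) for each orbit of these shifts. There are finitely many products up to integer translation, so the mean has the form (4.2).

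*Step 2: each $\gamma(hx)\beta(\ell(w))$ is within $O(h)$ of a periodic spline with mean exactly zero.* Take a fixed rational slanted periodic triangulation of the $(x,v)$-space that refines the slabs between the hyperplanes $v\in\mathbb Z$. Let $\Theta(x,v)$ be the quadratic Lagrange interpolant of $\gamma(hx)\beta(v)$ on it. Interpolation reproduces $\beta(v)$, so $\Theta=\gamma(hx)\beta(v)+O(h)$. Consider the periodic spline
$$\Theta(x,\ell)-\tfrac13\big[2\Theta(x,\ell)+2\Theta(x,\ell+\tfrac12)-\Theta(x,2\ell)\big],\qquad \ell=\ell(w).$$
The bracket is $O(h)$ by (4.1). All four copies of $\Theta$ have the same mean, because the coefficient of $\tau$ in $\ell$ is a nonzero integer. The total mean is therefore zero.

*Step 3: some periodic spline of the form (4.4) has mean exactly $F$.* The $n$-th powers of slanted forms span the homogeneous polynomials of degree $n$ in $w$. So the degree $n$ part of $f_0(x)$ can be written as $\sum c_\ell\,\ell(w)^n$. Then
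$$(f_0+q)(hx)-h^n\sum c_\ell B_n(\{\ell(w)\})$$
is a periodic spline, since the terms of degree $n$ cancel. It has mean $f_0+q$ and equals $f_0+q+O(h^3)$.

For $f_1$, choose a nonzero integer vector $v$ parallel to none of its break hyperplanes. Put $\psi_y(t):=-\frac12\partial_vf_1(y+|t|v)$, whose integral is $f_1(y)$. Since $1/h$ is an integer, $h\sum_{j\in\mathbb Z}\psi_{hx}(h(\tau+j))$ is a periodic spline with mean $f_1$. By Property A.3 it equals
$$f_1(hx)-\tfrac12h^2\,\partial_v^2f_1(hx)\,\beta(\tau)+O(h^3).$$
The sum of the two splines is as required.

Subtract this sum from $E$, and remove the terms of order $h^2$ by Step 2. Step 1 applies to the remainder. □

### 4.2 Exact correction at a corner

**Lemma 4.3** *For $e_1,\dots,e_N\in\mathcal E$, there are a polynomial $Q$ of degree at most two and a number $R$ with the following property. For all small $h$ and all $|c_{j\nu}|\le1$, some corner function $W$ of size $R$ over $Y$ satisfies*
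$$IW(y)=Q(y)+h^2\sum_{j,\nu}c_{j\nu}\,e_j(y/h-\nu).$$

**Proof.** By additivity, it suffices to treat a single function $e=\int\eta^m\,d\tau$ with $\eta\ne0$. An integer shift puts the support of $\eta$ in $\tau>0$. For $z\in\mathbb R_+^m$, define
$$\varphi(x,z):=m!\,\big(\eta(x,z_1)-z_2-\dots-z_m\big)^+,\qquad \Phi(x,z):=\sum_\nu c_\nu\,\varphi(x-\nu,z).$$
Then $\int\varphi\,dz=e$. The function $\Phi$ is uniformly bounded and Lipschitz, and it vanishes for $|z|_1\ge R_0$, with $R_0$ fixed. It is locally affine off the hyperplanes $\xi\cdot x+\zeta\cdot z\in\mathbb Z$, where $(\xi,\zeta)$ runs over a fixed finite set $\Lambda$ of integer vectors with $\zeta\ne0$. The slope of $S$ jumps by two at each integer. Hence, for a fixed $C_0\ge\sup|\Phi|$,
$$\Phi+C_0\sum_\Lambda S(\xi\cdot x+\zeta\cdot z)\quad\text{is convex.} \tag{4.5}$$

We now confine each added term to a corner. For $(\xi,\zeta)\in\Lambda$ and $s$ in a compact interval $J\supset\xi\cdot Y$, put
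$$A(s,z):=h^2S(s/h+\zeta\cdot z)+R_0+1-|z|_1 .$$
Fix an integer $R_1>\max_Js^2+R_0+2$. On the cube $[0,R_1]^m$, the first term of $A$ is $s^2+O(h)$. There we have $A\ge1$ for $|z|_1\le R_0$, and $A<0$ for $|z|_1\ge R_1$. The positive part $A^+$, extended by zero outside the cube, is thus a corner function. So is
$$W_0(y,z):=h^2\Phi(y/h,z)+C_0\sum_\Lambda A^+_{\xi,\zeta}(\xi\cdot y,z).$$
Indeed, $W_0$ is nonnegative. It is locally convex by (4.5) near $|z|_1\le R_0$, and elsewhere because $\Phi$ vanishes.

Each $\omega(s):=\int A^+(s,z)\,dz$ is a function of one variable, piecewise polynomial of degree at most $n$ by Property A.1 (i). We claim that
$$\omega'(s)=\int_{\{A(s,\cdot)>0\}}\partial_sA\,dz$$
is uniformly Lipschitz. The integrand $\partial_sA=hS'(s/h+\zeta\cdot z)$ is bounded and nondecreasing in $s$. Its integral over the cube is $2R_1^ms$ plus a constant, because $S'(v)-2v$ has period one and $\zeta$ is a nonzero integer vector. Changing $s$ by $\delta$ therefore changes the integrand by $O(|\delta|)$ in $L^1$. Since $\partial_{z_1}A=-1+O(h)$, it also changes the domain by a volume $O(|\delta|)$. This proves the claim.

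The functions $\omega$ and $\omega'$ are uniformly bounded as well. Corollary 3.1 now gives a corner function $W_{\xi,\zeta}$ of fixed size such that $C_0\omega+IW_{\xi,\zeta}$ is a fixed quadratic polynomial. Take $W:=W_0+\sum_\Lambda W_{\xi,\zeta}(\xi\cdot y,z)$. □

### 4.3 An approximate polytope

Put $r:=F^{1/n}$ and
$$u(y,t):=c\Big(r(y)-\frac{t^2}{r(y)}\Big),\qquad\text{with } c>0 \text{ such that }\ \frac12\int_{\mathbb R}(u^+)^m\,dt=F. \tag{4.6}$$
The constant $c$ depends only on $m$. Fix $T>\max r+1$, and let $\Omega:=Y_2\times[-T,T]$. The function $r-t^2/r$ is concave in $(r,t)$, has derivative at least one in $r$, and has a negative second derivative in $t$. Hence the Hessian of $u$ is uniformly negative definite near $\Omega$. It is also Lipschitz.

**Lemma 4.4** *There are a fixed complex $\mathcal A=\mathcal A(\Xi)$ and a concave function $g$ on $\Omega$, even in $t$, whose maximal affine pieces are the cells of $h\mathcal A$ cut to $\Omega$, such that*
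$$g(p)=u(p)-h^2\sum_{\ell\in\Xi}a_\ell(p)\,\beta(\ell(p/h))+O(h^3). \tag{4.7}$$
*The functions $a_\ell$ are uniformly bounded and Lipschitz.*

**Proof.** The squares of slanted forms generate a dense convex subcone of the positive semidefinite forms. By compactness, a fixed finite set $\Xi_0$ of slanted forms has squares generating a cone whose interior contains all values of $-\frac12D^2u$. On this interior, nonnegative coefficients can be chosen smoothly, by local affine choices and a partition of unity.

Let $\mathcal T$ be a rational slanted periodic triangulation of $\mathcal A(\Xi_0)$. Choose $\Xi\supset\Xi_0$, symmetric under $\tau\mapsto-\tau$, whose hyperplanes contain the $k$-cells of $\mathcal T$. For a small fixed $\varepsilon>0$, the function $u_\varepsilon:=u+\varepsilon\sum_\Xi\ell^2$ satisfies
$$-\tfrac12D^2u_\varepsilon(p)=\sum_{\Xi_0}\alpha_\ell(p)\,\ell^2$$
with Lipschitz coefficients $\alpha_\ell\ge0$. Let $g_0$ be the piecewise affine interpolant on $h\mathcal T$ of
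$$U(p):=u_\varepsilon(p)-h^2\sum_{\Xi_0}\alpha_\ell(p)\,\beta(\ell(p/h)).$$

Within distance $O(h)$ of any point $p_0$, Taylor's formula gives
$$U(p)=\text{an affine function}-h^2\sum_{\Xi_0}\alpha_\ell(p_0)\,S(\ell(p/h))+O(h^3).$$
The main part is concave and is affine on the simplices of $h\mathcal T$. Therefore $g_0=U+O(h^3)$, and every convex jump of $\nabla g_0$ has size $O(h^2)$.

Subtract $\varepsilon h^2\sum_\Xi\big(S(\ell(p/h))-\frac16\big)$ from $g_0$. This adds a concave jump of size at least $2\varepsilon h$ on every hyperplane of $h\mathcal A$. The result is concave, breaks along all these hyperplanes, and has the form (4.7). Finally, average it with its reflection in $t$. □

The vertices of the region $\{g\ge0\}$ need not project to a lattice. The next lemma corrects this.

**Lemma 4.5** *There is a concave piecewise affine function $\hat g\ge0$, even in $t$, on a polytope $D\subset\Omega$, with $\hat g=u+O(h^2)$. Over a neighbourhood of $Y_1$, the polytope $D$ contains $\{u\ge0\}$, the function $\hat g$ vanishes on $\partial D$, and the complex of its affine pieces has the following properties.*

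(i) *It is slanted, its cells have diameter $O(h)$, and each ball of radius $h$ contains $O(1)$ vertices.*

(ii) *Its vertices satisfy $y/h\in M^{-1}\mathbb Z^k$ for a fixed integer $M$.*

(iii) *Each cell on which $u>0$ is a cell of $h\mathcal A$, and $\hat g=g$ on it.*

**Proof.** Take points $x_\nu$ with $|x_\nu-\nu|_\infty<1/2$, for $\nu\in\mathbb Z^k$, to be specified below. For $hx_\nu\in Y_2$, call $(hx_\nu,\pm(r(hx_\nu)+C_1h^2))$ the *rim points*. Let $D$ be the convex hull of these points and $\{g\ge0\}$. Let $\hat g$ be the least concave function on $D$ that is at least $g$ on $\{g\ge0\}$ and at least zero at the rim points.

On $\{g\ge0\}$ we have $|t|\le r(y)+O(h^2)$. Every $y$ near $Y_1$ is a convex combination of points $hx_\nu$ at distance $O(h)$, and $r$ is $C^2$. So, for a large fixed $C_1$, the parts of $\{g\ge0\}$ and $\{u\geq 0\}$ near $Y_1$ lie in the interior of $D$.

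The concavity of $u$ gives $\hat g\le u+O(h^2)$, and $\hat g\ge g$ gives the reverse bound. On a segment where $\hat g$ is affine, the midpoint value of $u$ thus exceeds the average of its endpoint values by $O(h^2)$. Since $D^2u$ is uniformly negative definite, every cell has diameter at most $C_2h$. The constants $C_1,C_2$ do not depend on the choice of the $x_\nu$.

A cell near $Y_1$ is the contact set of an affine majorant $l$ of $\hat g$. It is the convex hull of some rim points and of $\Gamma:=\{g\ge0,\ l=g\}$. The points of $\Gamma$ are interior to $D$, so $g=\hat g>0$ there. If $\Gamma$ is nonempty, then $l\ge g$ near $\Gamma$, and hence on $\Omega$. Moreover $\Gamma$ is open and closed in the convex set $\{l=g\}$, so it equals this set. Thus $\Gamma$ is a cell of $h\mathcal A$.

This description proves (iii), because $u<0$ at rim points. It also bounds the density of the vertices. Cells in $\partial D$ have only rim points as vertices, so $\hat g$ vanishes on them.

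We now choose the $x_\nu$. Let the vertices of $\mathcal A$ lie in $M_0^{-1}\mathbb Z^{k+1}$. Take $x_\nu-\nu$ rational and periodic in $\nu$, with a fixed period larger than $C_2+1$. This gives (ii). Require in addition that any $k+1$ points of diameter at most $C_2$, consisting of affinely independent points of $M_0^{-1}\mathbb Z^k$ and distinct points $x_\nu$, be affinely independent. Up to periodicity, these are finitely many determinant conditions. Each is a nonzero polynomial in the shifts, because its indices $\nu$ lie in different residue classes. So they can all be met.

In a $k$-cell, the set $\Gamma$ is empty or lies in a slanted hyperplane. Complete an affine basis of vertices of $\Gamma$ by rim points to a basis of the cell. The projections of these $k+1$ points are affinely independent by our choice. Hence the cell is slanted. □

**Lemma 4.6** *For the polytope*
$$P_h:=\{(y,t,z)\mid y\in Y,\ t\ge0,\ (y,t)\in D,\ z\in[0,\hat g(y,t)]^m\},$$
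*the difference $f_{P_h}-F$ is negligible.*

**Proof.** Extend $\hat g$ by zero. By symmetry, $f_{P_h}=\frac12\int_{\mathbb R}\hat g^m\,dt$. Triangulate the cells of $\hat g$ near $Y_1$ by Property A.2, in the coordinates $w$, using one fixed periodic choice for the cells of $\mathcal A$. Then $\hat g=\sum_v\hat g(v)H_v$, and only interior vertices contribute.

Let $g_*$ be the part of this sum over the vertices with $u(v)\ge C_3h$. For a large fixed $C_3$, Lemma 4.5 (iii) shows that $g_*$ is piecewise affine on the periodic triangulation. It equals $g$ where $u\ge2C_3h$, vanishes where $u\le0$, and is $O(h)$ in between.

*The main part.* The function
$$E(x,\tau):=\frac h2\sum_{j\in\mathbb Z}g_*\big(hx,h(\tau+j)\big)^m$$
is a periodic spline with mean $\frac12\int g_*^m\,dt$. By (4.7),
$$g_*^m=(u^+)^m-mh^2(u^+)^{m-1}\sum_\ell a_\ell\,\beta(\ell(w))+O(h^3),$$
except in a layer of $t$-width $O(h)$, where the error is $O(h^2)$ because $m\ge2$. These errors contribute $O(h^3)$ to $E$.

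The factors $\beta(\ell(w))$ do not change with $j$. The Riemann sum of $(u^+)^m$ has error $O(h^3)$ by Property A.3. The Riemann sums of the Lipschitz functions $(u^+)^{m-1}a_\ell$ have error $O(h)$. By (4.6), $E$ therefore satisfies (4.4) with $\gamma_\ell=-\frac m2\int(u^+)^{m-1}a_\ell\,dt$. Lemma 4.2 shows that $\frac12\int g_*^m\,dt-F$ is negligible.

*The part near the rim.* Expanding the powers writes $\int(\hat g^m-g_*^m)\,dt$ as a sum of terms
$$h\,\hat g(v_1)\cdots\hat g(v_m)\int H_{v_1}\cdots H_{v_m}\,d\tau. \tag{4.8}$$
Here the $v_i$ are interior vertices of a common simplex, and at least one satisfies $u<C_3h$. The coefficient is $O(h^{m+1})=O(h^3)$, and the integral is bounded. Only $O(1)$ terms lie over each unit cube in $x$. It remains to place these integrals, after integer translations, in a fixed finite-dimensional subspace of $\mathcal E$.

The contribution of one simplex to the integral is its volume times a density. This density is determined by the projections of its vertices and by the choice of the $v_i$, as one sees by pulling back to the standard simplex. The projections lie in a fixed lattice and have bounded diameter. Up to integer translation there are thus finitely many such densities, and the translated integrals lie in a fixed finite-dimensional space.

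Now vary slightly the $\tau$-coordinates of the vertices in the stars of the $v_i$. The stars remain a slanted complex. The densities do not change, and the volumes are linear in these coordinates. So the integral is a convex combination of integrals with rational vertices, which belong to $\mathcal E$ by (4.3). By equivalence of norms in finite dimension, the sum of the terms (4.8) is negligible. □

**Theorem 4.1** *If $n\ge3$, then $f$ is $n$-realizable.*

**Proof.** By Lemma 4.6, $f_{P_h}=f+q+e_h$, where $e_h$ has the form (4.2) with generators $e_j$ independent of $q$. Let $Q$ and $R$ be given by Lemma 4.3 for these generators. All fibres of $P_h$ lie in $\mathbb R_+^n$ and contain a fixed cube $[0,\delta]^n$.

Choose $\theta>0$ with $\theta R\le\delta$ and $q:=\theta^nQ\in\mathcal U$. For small $h$, the coefficients of $\theta^{-n}e_h$ are at most $h^2$ in absolute value. Hence $Q+\theta^{-n}e_h=IW$ for a corner function $W$ of size $R$. The function $W_\theta(y,z):=\theta W(y,z/\theta)$ has size at most $\delta$, and $IW_\theta=q+e_h$. Define
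$$P:=P_h\cap\{z_m\ge W_\theta(y,t,z_1,\dots,z_{m-1})\}.$$
This is a polytope, since $W_\theta$ is convex and piecewise affine. The part removed from each fibre lies in $[0,\delta]^n$ and has volume $IW_\theta$. Therefore $f_P=f$. □

## 5 Examples

### 5.1 An invisible level

Take $n=4$ and $f(y)=(1-y^4)/24$ on $[-1,1]$. Its Bernstein coefficients are proportional to $(0,2,0,2,0)$. This sequence is not log-concave, so Property A.1 (iii) rules out a polytope whose only levels are $\pm1$.

Read from $0$ towards either endpoint, the coefficients are proportional to $(1,1,1,1,0)$. Theorem 3.1 then gives
$$P=\{(y,z)\in\mathbb R\times\mathbb R_+^4\mid z_1+z_2+z_3+z_4\le1,\ z_4\le1-|y|\}.$$
Its sections have volume $(1-|y|^4)/24=f(y)$. The level $0$ does not appear in the density.

### 5.2 A concave density that is not realizable

The following polynomial is modelled on the obstruction to Bernstein certificates in Sloth (2017):
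$$f(y_1,y_2):=1-y_2^2-y_1^2y_2^2+y_1^4y_2-y_1^6 .$$

**Property 5.1** *On a sufficiently small square centred at the origin, $f$ is positive and concave, and its Hessian is negative definite except at the origin. It is not $n$-realizable there for any $n$.*

**Proof.** We have $-f_{22}\ge2$ and, for some $c>0$,
$$-f_{11}=2y_2^2-12y_1^2y_2+30y_1^4\ge c\,(y_2^2+y_1^4),\qquad f_{12}^2\le32y_1^2(y_2^2+y_1^4).$$
This proves the first statement.

Suppose that $f=f_P$, so that $n\ge6$. By Property A.1 (i), the fibres $K(y)$ are Minkowski affine on some triangle with vertices $0$, $(\delta,0)$ and $v$, where $\delta>0$ and $v_2>0$. For $y=(s,0)$, differentiation towards $v$ gives the mixed volume
$$V(K(y),\dots,K(y),K(v))=f(y)+\tfrac1n\nabla f(y)\cdot(v-y)=1+\frac{v_2}n s^4+O(s^5).$$
Its $(n-1)$-th root is not concave near $s=0$, contradicting Property A.1 (iii). □

## A Polytope preliminaries

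**Property A.1** *Let $P\subset\mathbb R^k\times\mathbb R^n$ be a $(k+n)$-polytope with projection $Y$.*

(i) *The set $Y$ has a finite polyhedral subdivision on whose closed cells the fibres are Minkowski affine, meaning that $K((1-s)y+sy')=(1-s)K(y)+sK(y')$. Consequently $f_P$ is continuous on $Y$ and piecewise polynomial of degree at most $n$.* [Billera and Sturmfels (1992); Henk and Linke (2014)]

(ii) *The function $f_P^{1/n}$ is concave on $Y$.* [Section 7.1 in Schneider (2014)]

(iii) *For convex bodies $K_0,K_1,L$ in $\mathbb R^n$, with $n\ge2$, put $K_s:=(1-s)K_0+sK_1$. The Bernstein coefficients of $V_n(K_s)$ are log-concave, and $V(K_s,\dots,K_s,L)^{1/(n-1)}$ is concave in $s$.* [Sections 7.3 and 7.4 in Schneider (2014)]

**Property A.2** *Consider a slanted complex of $(k+1)$-polytopes, each with at most $M$ vertices, all satisfying $x\in M^{-1}\mathbb Z^k$. It has a slanted triangulation whose vertices satisfy $x\in M'^{-1}\mathbb Z^k$. Both $M'$ and the number of simplices per cell are bounded in terms of $M$ and $k$. The choices are made independently in each cell, and they can preserve rationality and periodicity.*

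**Proof.** Use a barycentric subdivision in which the centre of each cell of dimension at most $k$ is the average of its vertices. In the boundary of a $(k+1)$-cell, the $(k-1)$-simplices project injectively. Their projections span fewer than $N=N(M,k)$ hyperplanes of $\mathbb R^k$.

Take as centre of this cell an average of its vertices with weights in $\{1,\dots,N\}$, whose projection avoids these hyperplanes. Such weights exist, because a product of fewer than $N$ nonzero linear forms cannot vanish on the whole grid of weights. Each $k$-simplex either lies in an original $k$-cell or joins such a centre to a boundary $(k-1)$-simplex. In both cases it is slanted. □

**Property A.3** *Let $\psi$ be continuous and compactly supported on $\mathbb R$, with $\psi''=J\delta_0+\psi_2$, where $\psi_2$ has bounded variation. Then*
$$h\sum_{j\in\mathbb Z}\psi(h(\tau+j))=\int\psi+\tfrac12Jh^2\beta(\tau)+O(h^3\operatorname{Var}\psi_2).$$

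**Proof.** The Fourier transform of $\psi$ at $\omega\ne0$ is $-J/\omega^2+O(|\omega|^{-3}\operatorname{Var}\psi_2)$. Apply Poisson summation together with $\beta(\tau)=-\sum_{l\ne0}e^{2\pi il\tau}/(2\pi^2l^2)$. □

## References

Abbas-Turki, L. A., B. Alexandrine, and Q. Li (2023). Polynomial distribution of feedforward neural network output. Preprint hal-04217029.

Amos, B., L. Xu, and J. Z. Kolter (2017). Input convex neural networks. *Proceedings of Machine Learning Research 70*, 146–155.

Billera, L. J. and B. Sturmfels (1992). Fiber polytopes. *Annals of Mathematics 135*, 527–549.

Brändén, P. and J. Huh (2020). Lorentzian polynomials. *Annals of Mathematics 192*, 821–891.

Henk, M. and E. Linke (2014). Cone-volume measures of polytopes. *Advances in Mathematics 253*, 50–62.

Huh, J. (2026). Volume polynomials. arXiv:2601.13249.

Khovanskii, A. and V. Timorin (2014). On the theory of coconvex bodies. *Discrete & Computational Geometry 52*, 806–823.

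Kofnov, A., D. Kapla, E. Bartocci, and E. Bura (2025). Exact upper and lower bounds for the output distribution of neural networks with random inputs. arXiv:2502.11672.

Kohn, K., B. Shapiro, and B. Sturmfels (2020). Moment varieties of measures on polytopes. *Annali della Scuola Normale Superiore di Pisa, Classe di Scienze 21*, 739–770.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics 60*, 383–396.

Perekrestenko, D., S. Müller, and H. Bölcskei (2020). Constructive universal high-dimensional distribution generation through deep ReLU networks. arXiv:2006.16664.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory* (2nd ed.). Cambridge University Press.

Shapiro, B. (2026). Projections of convex polytopes to a line and higher univariate Prony systems. arXiv:2605.15917.

Shephard, G. C. (1960). Inequalities between mixed volumes of convex sets. *Mathematika 7*, 125–138.

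Sloth, C. (2017). Nonnegative polynomial with no certificate of nonnegativity in the simplicial Bernstein basis. arXiv:1710.05735.
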